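# How to Escape Sharp Minima with One Potential Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Jadbabaie and Sra showed that gradients taken at randomly perturbed points suffice to find an approximate flat minimum in $O(\epsilon^{-3})$ iterations. We give a short, self-contained proof of their theorem. The proof follows a single potential: the loss plus a constant multiple of the Hessian trace at the limit point of gradient flow. The two summands have orthogonal gradients, so one descent inequality covers every step of the algorithm, and summing it proves the theorem. The same inequality gives their faster rate for sharpness-aware perturbations. With a larger perturbation radius, it also improves the first theorem's dependence on the failure probability from $\delta^{-4}$ to $\delta^{-3}$.

## 1 Introduction

An overparameterized model can usually fit its training data in infinitely many ways, and the optimizer decides which fit is returned. A long line of work argues that flat minima are the ones to prefer (Hochreiter and Schmidhuber, 1997; Foret et al., 2021). Ahn, Jadbabaie and Sra (2024), henceforth AJS, defined approximate flat minima and bounded the number of gradient queries needed to reach one. This paper

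- *(i)* proves their main theorem by a single descent argument, and
- *(ii)* obtains their second theorem as another instance of that argument.

### 1.1 Why Another Proof?

The algorithms of AJS test the size of the gradient at each iteration. They take a plain gradient step if it is large, and a randomly perturbed step if it is small.

The original analysis has three stages. It first discards an initial phase of plain steps. It then uses a trapping argument, with the parameters tuned against one another, to argue that no plain step occurs again. Finally, it expands the motion of the iterates' limit points along the set of minima and tracks the Hessian trace there. The argument is repeated for the second algorithm.

We allow plain steps to occur at any time. Such a step may increase the sharpness, but only by $O(\|\nabla f\|^2)$, while it lowers the loss by $\Omega(\|\nabla f\|^2)$. A suitable weighted sum of the two therefore decreases. At a perturbed step, the algorithm's own test guarantees that the iterate is close to a minimum. So the order in which the two kinds of steps occur does not matter.

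### 1.2 Overview of Our Main Results

- In Section 3 we recover the $O(\epsilon^{-3}\delta^{-4})$ bound for general losses, with the algorithm and parameters of AJS (Theorem 1). A second choice of parameters gives $O(\epsilon^{-3}\delta^{-3})$.
- In Section 4 we recover the faster bound for training losses (Theorem 2), by replacing the normalized trace in the potential with the full trace.

| Task | AJS | This paper |
|---|---|---|
| Initial plain steps | Separate phase | Covered by the potential |
| Excluding later plain steps | Their Lemmas 1 and 8 | Not needed |
| Expanding the motion of the limit point under a perturbed step | Their Lemma 7 | Not needed |
| Expected decrease | Their Lemmas 9–12, two per algorithm | Lemma 3, for both algorithms |

*Table 1: The two proofs compared.*

The main text contains statements and sketches. The appendix contains complete proofs, which use no external result beyond calculus.

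## 2 Formulating Flat Minima

We use the definitions of AJS. Let $f:\mathbb R^d\to\mathbb R$ have $\beta$-Lipschitz gradient, and let $\mathcal X^\star$ be its set of local minima. Sharpness is measured by the normalized trace
$$\overline{\mathsf{tr}}(x):=\tfrac1d\operatorname{tr}\nabla^2f(x).$$
Let $\Phi(x)$ be the limit of the gradient flow $\dot z=-\nabla f(z)$ started at $x$, and let $\partial\Phi$ be its Jacobian.

**Definition 1 (Approximate flat minima).** A point $x$, with $x^\star=\Phi(x)$, is an *$(\epsilon,\epsilon')$-flat minimum* if
$$\|x-x^\star\|\le\epsilon\qquad\text{and}\qquad\|\nabla(\overline{\mathsf{tr}}\circ\Phi)(x^\star)\|\le\epsilon'.$$

## 3 Randomly Smoothed Perturbation Descends One Potential

We work under the local hypotheses of AJS.

**Assumption 1 (Loss near minima).** There are $\zeta,\alpha>0$ such that the following hold on the open $\zeta$-neighborhood $N$ of $\mathcal X^\star$.

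- (a) The loss $f$ is $C^4$.
- (b) The gradient flow from each $x\in N$ stays in $N$ and converges to $\Phi(x)\in\mathcal X^\star$. The map $\Phi$ is $C^2$.
- (c) The Polyak–Łojasiewicz (PL) inequality $f(x)-f(\Phi(x))\le\frac1{2\alpha}\|\nabla f(x)\|^2$ holds.

As in AJS (Appendix A), the operator norms of $\nabla^3f$, $\nabla^4f$, $\partial\Phi$ and $\partial^2\Phi$ are bounded on $N$. Asymptotic notation hides these bounds, the numbers $\alpha,\beta,\zeta$, and the constants in the parameter choices. It hides no further dependence on $\epsilon$, $\delta$ or $d$. Decreasing $\alpha$ if necessary, we take $\alpha\le\beta$.

### 3.1 Main Result

Both algorithms of AJS have the form below. Here $\mathrm{Proj}^\perp_u$ is the orthogonal projection onto $u^\perp$, which is the identity if $u=0$.

> **Perturbed gradient descent.** Given $x_0,\eta,\rho,\epsilon_0,T$, do the following for $t=0,\dots,T-1$.
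>
> - *Plain step.* If $\|\nabla f(x_t)\|>\epsilon_0$, set $x_{t+1}=x_t-\frac1\beta\nabla f(x_t)$.
> - *Perturbed step.* Otherwise draw a random vector $w_t$, and set
> $$x_{t+1}=x_t-\eta\,(\nabla f(x_t)+v_t),\qquad v_t=\mathrm{Proj}^\perp_{\nabla f(x_t)}w_t.$$
>
> Return $\widehat x$ chosen uniformly from $x_1,\dots,x_T$.

*Randomly smoothed perturbation* uses $w_t=\nabla f(x_t+\rho g_t)$, where $g_t$ is a fresh uniformly random unit vector.

Call $x_0\in N$ *admissible* if the plain steps before the first perturbed step, viewed as segments, stay in $N$. AJS implicitly assume that this initial phase stays in $N$ when they apply the PL inequality to it. They then reduce to starting points with $\|\nabla f(x_0)\|\le\epsilon_0$, all of which are admissible. Every point at distance less than $\frac\zeta2\sqrt{\alpha/\beta}$ from $\mathcal X^\star$ is also admissible (Lemma 2). The phrase "$\zeta$-close" in their statement must be read in some such way, because the conclusion can fail for points near the boundary of $N$ (Appendix D.3).

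**Theorem 1** (AJS, Theorem 1). *Suppose Assumption 1 holds and $x_0$ is admissible. Let $\epsilon>0$ be small enough and let $\delta\in(0,1)$. Run randomly smoothed perturbation with*
$$\eta=\Theta(\delta\epsilon),\qquad\rho=\Theta(\delta\sqrt\epsilon),\qquad\epsilon_0=\Theta(\delta^{3/2}\epsilon),\qquad T=\Theta(\epsilon^{-3}\delta^{-4}),$$
*where the constants are arbitrary subject to $\epsilon_0\le\alpha\epsilon$. Then $\widehat x$ is an $(\epsilon,\sqrt\epsilon)$-flat minimum with probability $1-O(\delta)$.*

**Remark 1 (Better dependence on $\delta$).** The same proof gives the same conclusion for $\eta=\Theta(\delta\epsilon)$, $\rho=\Theta(\sqrt{\delta\epsilon})$, $\epsilon_0=\Theta(\delta\epsilon)$ and $T=\Theta(\epsilon^{-3}\delta^{-3})$, again with $\epsilon_0\le\alpha\epsilon$.

### 3.2 Proof Sketch of Theorem 1

The complete proof is in Appendix B. Put $F=\overline{\mathsf{tr}}\circ\Phi$. This function is constant along gradient flow, so $\nabla F\perp\nabla f$. Our potential is
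$$\boxed{V=f+\lambda F}$$
for a small constant $\lambda>0$ that does not depend on $\epsilon$.

**A plain step decreases $V$ through the loss.** To first order the step leaves $F$ unchanged, and the decrease of $f$ outweighs the second-order change of $\lambda F$. Hence $V$ drops by $\Omega(\epsilon_0^2)$.

**A perturbed step decreases $V$ through the trace.** As AJS observed, $\mathbb Ew_t=\nabla f+\frac{\rho^2}2\nabla\overline{\mathsf{tr}}+O(\rho^3)$. Taking the inner product with $\nabla F$ removes both the term $\nabla f$ and the projection. So $V$ drops in expectation by $\Omega(\eta\rho^2\|\nabla F(\Phi(x_t))\|^2)$, up to an error $O(\eta\rho^2\delta\epsilon)$.

**Putting things together.** Up to that error, each iterate that is not $(\epsilon,\sqrt\epsilon)$-flat costs $\Omega(\eta\rho^2\epsilon)$ of potential. Since $V$ is bounded, the expected fraction of such iterates is $O\big(\frac1{T\eta\rho^2\epsilon}+\delta\big)=O(\delta)$.

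## 4 Faster Escape from the Same Inequality

The second theorem of AJS concerns the following setting, which they take from Wen et al. (2022).

**Setting 1 (Training loss).** Let $f=\frac1n\sum_{i=1}^nf_i$, where $f_i(x)=\ell(p_i(x),y_i)$ and $\ell,p_i$ are twice continuously differentiable. The function $\ell(\cdot,y)$ has the unique minimizer $y$ and has positive second derivative there. The set of minima is now
$$\mathcal X^\star=\{x:p_i(x)=y_i\text{ for all }i\},$$
and no $\nabla p_i$ vanishes on it. Each $f_i$ has $\beta$-Lipschitz gradient and is $C^4$ on $N$.

Write $u_i=\nabla p_i/\|\nabla p_i\|$. As in AJS (Appendix C), the hidden constants now also include bounds on $\nabla^3f_i$, $\nabla^4f_i$ and $\partial u_i$ over $N$.

### 4.1 Main Result

*Sharpness-aware perturbation* draws independent uniform $i\in[n]$ and $\sigma\in\{\pm1\}$, and uses
$$w_t=\nabla f_i\Big(x_t+\rho\sigma\frac{\nabla f_i(x_t)}{\|\nabla f_i(x_t)\|}\Big).$$
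The normalized gradient equals $\pm u_i(x_t)$, so $w_t$ has the law of $\nabla f_i(x_t+\rho\sigma u_i(x_t))$. We use the latter expression also when $\nabla f_i(x_t)=0$, a case that AJS exclude.

**Theorem 2** (AJS, Theorem 2). *In Setting 1, suppose Assumption 1 holds and $x_0$ is admissible. Let $\epsilon>0$ be small enough, let $\delta\in(0,1)$, and put $\nu=\min\{d,\epsilon^{-1/3}\}$. Run sharpness-aware perturbation with*
$$\eta=\Theta(\nu\delta\epsilon),\quad\rho=\Theta(\nu\delta\sqrt\epsilon),\quad\epsilon_0=\Theta\big((\nu\delta)^{3/2}\epsilon\big),\quad T=\Big\lceil\Theta\Big(\frac{\max\{1,1/(d^3\epsilon)\}}{d\,\epsilon^2\delta^4}\Big)\Big\rceil.$$
*With probability $1-O(\delta)$, the output is an $(O(\epsilon_0),\sqrt\epsilon)$-flat minimum, and gradient descent from it with step size $\Theta(\epsilon)$ reaches an $(\epsilon,\sqrt\epsilon)$-flat minimum in $O(\epsilon^{-1}\log(1/\epsilon))$ steps. If $d>1/\epsilon$, the $T$ iterations are counted from the first perturbed step.*

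**Remark 2.** The proof in AJS omits the initial plain steps from the count for every $d$. There are $O(\log(1/\epsilon_0))$ of them, by (1) below. We need this convention only for $d>1/\epsilon$, where $T$ can be as small as $1$.

### 4.2 Proof Sketch of Theorem 2

At a minimum, $\nabla^2f_i$ has rank one and its range is spanned by $u_i$. The curvature of $f_i$ along $u_i$ is therefore the whole trace of $\nabla^2f_i$. A uniformly random direction sees only a $1/d$ fraction of the trace on average. So the argument of Section 3.2 applies with $F=d\cdot\overline{\mathsf{tr}}\circ\Phi$, and now it suffices to bring $\|\nabla F\|$ below $d\sqrt\epsilon$ instead of $\sqrt\epsilon$. This weaker target accounts for the faster rate. Appendix C gives the details.

## 5 Related Work and Future Work

The closest work is AJS, and we know of no other proof of their theorems. The algorithms, the statements, the use of $\overline{\mathsf{tr}}\circ\Phi$ to measure progress, and the expansion of $\mathbb Ew_t$ are theirs.

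The facts in Lemma 1 are known, and we reprove them for completeness. Parts (a) and (c) appear in Li et al. (2022). Part (b) is the Łojasiewicz length argument; see Karimi et al. (2016) and Arora et al. (2022). Wen et al. (2022) used the rank-one structure of $\nabla^2f_i$ to show that single-sample sharpness-aware minimization reduces the trace. Summing a descent inequality and returning a random iterate is the method of Ghadimi and Lan (2013).

Adding a sharpness term to the loss also has precedents. Damian et al. (2021) analyze label-noise SGD through a regularized loss. Zhang et al. (2025) analyze a zeroth-order method for convex losses through $f+\frac{\rho^2}2\operatorname{tr}\nabla^2f$. In both, the weight of the regularizer is set by the noise level. Composing the trace with $\Phi$ is what lets us use a constant weight and treat both kinds of steps together. Josz (2025, 2026) connects conserved quantities of gradient flow with flatness and stability, for a different notion of flatness. Orthogonality between a feasibility direction and an optimization direction also underlies the landing method of Ablin and Peyré (2022). Caporali et al. (2026) seek flat minima by a different mechanism, the choice of step sizes.

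Our contribution is the analysis through $V$, which removes the trapping argument and yields both theorems from one lemma. We do not address whether the exponent of $\epsilon$ is optimal. It would also be useful to know whether the potential can handle a stochastic estimate of $\nabla f$ in the test and the update.

## References

- P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.
- K. Ahn, A. Jadbabaie and S. Sra. How to escape sharp minima with random perturbations. *ICML*, 2024. arXiv:2305.15659.
- S. Arora, Z. Li and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.
- F. Caporali, J. M. Altschuler and B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475, 2026.
- A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
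- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- S. Hochreiter and J. Schmidhuber. Flat minima. *Neural Computation*, 1997.
- C. Josz. On the geometry of flat minima. arXiv:2509.11386, 2025.
- C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- K. Wen, T. Ma and Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.
- L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, M. Muehlebach and N. He. Zeroth-order optimization finds flat minima. arXiv:2506.05454, 2025.

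# Appendix

## A Preliminaries

Let $U$ be the connected component of $N$ that contains $x_0$. For $x\in U$ write $x^\star=\Phi(x)$. The open ball $B(x^\star,\zeta)$ lies in $U$.

Since $\nabla(f\circ\Phi)(x)=\partial\Phi(x)^\top\nabla f(x^\star)=0$, the function $f\circ\Phi$ is constant on $U$. We subtract this constant from $f$, so that $0\le f\le\beta\zeta^2/2$ on $U$. Smoothness and the PL inequality give, for $x\in U$ and $0<s\le1/\beta$,
$$f(x-s\nabla f(x))\le f(x)-\tfrac s2\|\nabla f(x)\|^2\le(1-\alpha s)f(x).\tag{1}$$

The next two lemmas are proved in Appendix D. The second serves mainly to justify Taylor expansion along the steps.

**Lemma 1.** *For every $x\in U$:*

- *(a) $\partial\Phi(x)\nabla f(x)=0$;*
- *(b) $\|x-x^\star\|\le\sqrt{2f(x)/\alpha}\le\|\nabla f(x)\|/\alpha$;*
- *(c) $\partial\Phi(x^\star)$ is an orthogonal projector.*

**Lemma 2.** *Let $W=\{x\in U:f(x)<\alpha\zeta^2/8\}$. Let $\eta$ and $\rho$ be small enough, and let $\epsilon_0\le\rho$.*

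- *(a) A gradient step of size at most $1/\beta$ from a point of $W$ runs inside $U$ and ends in $W$.*
- *(b) A perturbed step from a point of $U$, with $\|w\|=O(\rho)$, runs inside $U$. It ends at a point with $f=O((\epsilon_0+\eta\rho)^2)$, and hence in $W$.*

*In particular, $x_0$ is admissible if $\operatorname{dist}(x_0,\mathcal X^\star)<\frac\zeta2\sqrt{\alpha/\beta}$.*

## B Proof of Theorem 1

We use only two properties of the perturbation. They refer to a function $F:U\to[0,\beta]$ and a $C^1$ vector field $m$ on $U$ with $\|m\|,\|\partial m\|=O(1)$.

- **(P1)** For all $x\in U$, we have $\nabla F(x)=\partial\Phi(x)^\top m(x^\star)$.
- **(P2)** At each $x\in U$ with $\|\nabla f(x)\|\le\epsilon_0$, the random vector $w$ satisfies
$$\|w\|=O(\rho)\qquad\text{and}\qquad\mathbb Ew=\nabla f(x)+\tfrac{\rho^2}2m(x)+O(\rho^3).$$

Write $G(x)=\|\nabla F(x^\star)\|$. Given $\gamma>0$, call $x$ *bad* if $\|\nabla f(x)\|>\epsilon_0$ or $G(x)>\gamma$.

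**Lemma 3.** *Assume (P1) and (P2), and let $x_0$ be admissible. Let $\eta,\rho$ be small enough, with $\epsilon_0\le\rho$ and $\eta\rho^2\gamma^2=O(\epsilon_0^2)$. Then*
$$\Pr[\widehat x\text{ is bad}]=\frac1{\gamma^2}\,O\Big(\frac1{T\eta\rho^2}+\eta+\rho^2+\epsilon_0\Big).\tag{2}$$

*Proof.* By admissibility and Lemma 2, every step runs inside $U$. By (P1) and Lemma 1(a), $\nabla F\perp\nabla f$ on $U$. Also by (P1), both $\nabla F$ and $\nabla^2F$ are $O(1)$. Fix a constant $\lambda>0$ with $\lambda\|\nabla^2F\|\le\beta/2$ on $U$, and put $V=f+\lambda F$. Then $0\le V=O(1)$ and $\|\nabla^2V\|\le3\beta/2$ on $U$.

Every step has the form $x^+=x-s(\nabla f(x)+v)$ with $s\le1/\beta$ and $v\perp\nabla f(x)$. Taylor's theorem and the two orthogonality relations give
$$\begin{aligned}V(x^+)-V(x)&\le-s\|\nabla f(x)\|^2-s\lambda\langle\nabla F(x),v\rangle+\tfrac{3\beta}4s^2\big(\|\nabla f(x)\|^2+\|v\|^2\big)\\&\le-\tfrac s4\|\nabla f(x)\|^2-s\lambda\langle\nabla F(x),v\rangle+\beta s^2\|v\|^2.\end{aligned}\tag{3}$$

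*Plain step.* Here $v=0$, $s=1/\beta$ and $\|\nabla f(x)\|>\epsilon_0$. By (3), $V$ drops by at least $\epsilon_0^2/(4\beta)=\Omega(\eta\rho^2\gamma^2)$.

*Perturbed step.* Here $s=\eta$ and $\|v\|\le\|w\|=O(\rho)$. Lemma 1(b) gives $\|x-x^\star\|\le\epsilon_0/\alpha$. By (P1) and Lemma 1(c), $\nabla F(x^\star)$ is an orthogonal projection of $m(x^\star)$. Hence $\langle\nabla F(x^\star),m(x^\star)\rangle=G^2$, where $G=G(x)$.

The vector $v-w$ is parallel to $\nabla f(x)$, and so orthogonal to $\nabla F(x)$. Moreover, $\nabla F$ and $m$ are bounded and Lipschitz on $B(x^\star,\zeta)$. So (P2) gives
$$\begin{aligned}\mathbb E\langle\nabla F(x),v\rangle&=\big\langle\nabla F(x),\tfrac{\rho^2}2m(x)+O(\rho^3)\big\rangle\\&=\rho^2\big(\tfrac12G^2+O(\epsilon_0+\rho G)\big)\\&\ge\rho^2\big(\tfrac14G^2-O(\epsilon_0+\rho^2)\big),\end{aligned}$$
where the last line uses $C\rho G\le G^2/4+C^2\rho^2$. Substituting in (3),
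$$\mathbb EV(x^+)-V(x)\le-\tfrac\lambda4\eta\rho^2G^2+O\big(\eta\rho^2(\eta+\rho^2+\epsilon_0)\big).$$

*Summation.* In both cases, for a constant $c>0$,
$$c\,\eta\rho^2\gamma^2\,\mathbf 1\{x\text{ is bad}\}\le V(x)-\mathbb EV(x^+)+O\big(\eta\rho^2(\eta+\rho^2+\epsilon_0)\big).$$
Apply this at $x_1,\dots,x_T$, defining $x_{T+1}$ by one more step. Take expectations and average. The potential terms telescope to $O(1/T)$, which gives (2). ∎

**Proof of Theorem 1 and Remark 1.** For both parameter choices, $\epsilon_0\le\rho$ once $\epsilon$ is small. Take
$$F=\overline{\mathsf{tr}}\circ\Phi,\qquad m=\nabla\overline{\mathsf{tr}}=\mathbb E\,\nabla^3f[g,g],$$
where the last equality uses $\mathbb Egg^\top=I/d$. It shows that $m$ and $\partial m$ are $O(1)$. Since $0\preceq\nabla^2f\preceq\beta I$ at minima, $0\le F\le\beta$.

Property (P1) is the chain rule. For (P2), note that $\|w\|\le\epsilon_0+\beta\rho$, and take expectations, using $\mathbb Eg=0$, in
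$$\nabla f(x+\rho g)=\nabla f(x)+\rho\nabla^2f(x)g+\tfrac{\rho^2}2\nabla^3f(x)[g,g]+O(\rho^3).\tag{4}$$
This expansion takes place inside $B(x^\star,\zeta)$, because $\epsilon_0/\alpha+\rho<\zeta$.

Let $\gamma=\sqrt\epsilon$. Both parameter choices satisfy
$$\eta\rho^2\gamma^2=O(\epsilon_0^2)\qquad\text{and}\qquad\frac1{T\eta\rho^2}+\eta+\rho^2+\epsilon_0=O(\delta\epsilon).$$
By Lemma 3, $\widehat x$ is bad with probability $O(\delta)$. If it is not bad, then $G(\widehat x)\le\sqrt\epsilon$, and Lemma 1(b) gives $\|\widehat x-\Phi(\widehat x)\|\le\epsilon_0/\alpha\le\epsilon$. ∎

## C Proof of Theorem 2

The parameters satisfy $\eta=O(\epsilon^{2/3})$, $\rho=O(\epsilon^{1/6})$ and $\epsilon_0^2=\Theta(\eta\rho^2)=O(\epsilon)$. In particular, $\epsilon_0\le\rho$ for small $\epsilon$. Take
$$F=d\cdot\overline{\mathsf{tr}}\circ\Phi,\qquad m(x)=\frac1n\sum_{i=1}^n\nabla^3f_i(x)[u_i(x),u_i(x)].$$
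Then $m$ and $\partial m$ are $O(1)$. On $\mathcal X^\star$ we have $\nabla f_i=0$ and $\nabla^2f_i=\ell''\,\nabla p_i\nabla p_i^\top$. This Hessian is a multiple of $u_iu_i^\top$ with coefficient in $[0,\beta]$, so $0\le F\le\beta$.

**Checking (P1).** Fix $x\in U$ and $i$, and hold $u=u_i(x^\star)$ fixed. Consider the function
$$z\longmapsto\operatorname{tr}\nabla^2f_i(\Phi(z))-u^\top\nabla^2f_i(\Phi(z))\,u.$$
It is nonnegative on $U$, because the Hessian is positive semidefinite, and it vanishes at $z=x$. Its gradient at $x$ is therefore zero:
$$\nabla\big(\operatorname{tr}\nabla^2f_i\circ\Phi\big)(x)=\partial\Phi(x)^\top\nabla^3f_i(x^\star)[u,u].$$
Averaging over $i$ gives (P1).

**Checking (P2).** Since $\nabla f_i(x^\star)=0$, we have $\|w\|\le\beta(\epsilon_0/\alpha+\rho)=O(\rho)$. For the mean, apply (4) to $f_i$ with $g=\sigma u_i(x)$, and average over $\sigma$ and $i$.

**The output.** We claim that, with probability $1-O(\delta)$,
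$$f(\widehat x)=O(\epsilon_0^2)\qquad\text{and}\qquad G(\widehat x)\le\tfrac12d\sqrt\epsilon.\tag{5}$$
By Lemma 1(b), this makes $\widehat x$ an $(O(\epsilon_0),\sqrt\epsilon/2)$-flat minimum.

Suppose first that $d\le1/\epsilon$. Let $\gamma=\frac12\min\{d\sqrt\epsilon,1\}$. Then $\eta\rho^2\gamma^2=O(\epsilon_0^2)$ and $4\gamma^2\ge\max\{d,\nu^2\}\,\epsilon$. Since $T=\Omega(d^{-1}\nu^{-3}\epsilon^{-3}\delta^{-4})$,
$$\frac1{T\eta\rho^2}=O(\delta d\epsilon)\qquad\text{and}\qquad\eta+\rho^2+\epsilon_0=O(\delta\nu^2\epsilon).$$
So the right side of (2) is $O(\delta)$. A point that is not bad satisfies (5), by the PL inequality.

Suppose now that $d>1/\epsilon$. Then $G=O(1)$ is at most $\frac12d\sqrt\epsilon$ throughout $U$, for small $\epsilon$. Each perturbed step ends with $f=O(\epsilon_0^2)$, by Lemma 2(b) and $\eta\rho=O(\epsilon_0)$. Plain steps do not increase $f$. So (5) holds at every iterate after the first perturbed step.

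**The final descent.** Assume (5). Let $z_0=\widehat x$ and $z_{k+1}=z_k-s\nabla f(z_k)$, with $s=\Theta(\epsilon)$. Since $f(z_0)=O(\epsilon)$, Lemma 2(a) keeps these steps inside $U$. By (1) and Lemma 1(b), $\|z_K-\Phi(z_K)\|\le\epsilon$ for some $K=O(\epsilon^{-1}\log(1/\epsilon))$. By Lemma 1(a), each step changes $\Phi$ only to second order. Summing and using (1),
$$\|\Phi(z_K)-\Phi(z_0)\|=O\Big(\sum_{k<K}s^2\|\nabla f(z_k)\|^2\Big)=O\big(sf(z_0)\big)=O(\epsilon^2).$$
Since $\nabla F$ is Lipschitz on $B(\Phi(z_0),\zeta)$, we get $G(z_K)\le\frac12d\sqrt\epsilon+O(\epsilon^2)\le d\sqrt\epsilon$. Thus $z_K$ is an $(\epsilon,\sqrt\epsilon)$-flat minimum. ∎

## D Proof of Auxiliary Results

### D.1 Proof of Lemma 1

(a) The map $\Phi$ is constant along each trajectory of the flow. Differentiate in time.

(b) The second inequality is the PL inequality. For the first, the flow is at rest wherever $f=0$, and elsewhere
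$$-\frac{\mathrm d}{\mathrm dt}\sqrt{2f(z)/\alpha}=\frac{\|\nabla f(z)\|^2}{\sqrt{2\alpha f(z)}}\ge\|\nabla f(z)\|=\|\dot z\|.$$
Integrate over $t\ge0$.

(c) Let $P=\partial\Phi(x^\star)$ and $H=\nabla^2f(x^\star)$. Differentiating (a) at $x^\star$ gives $PH=0$. Applying (b) at $x^\star+th$, dividing by $t$ and letting $t\downarrow0$ gives $\|h-Ph\|\le\|Hh\|/\alpha$ for every $h$. So $P$ is the identity on $\ker H$ and vanishes on $\operatorname{range}H=(\ker H)^\perp$. ∎

### D.2 Proof of Lemma 2

(a) For $x\in W$, Lemma 1(b) gives $\|x-x^\star\|<\zeta/2$. The step has length at most $\|\nabla f(x)\|/\beta\le\|x-x^\star\|$, so it runs inside $B(x^\star,\zeta)$. By (1) it does not increase $f$.

(b) The step starts within $\epsilon_0/\alpha$ of $x^\star$ and has length $O(\eta\rho)$. It therefore runs inside $B(x^\star,\zeta)$, and $f(x^+)\le\frac\beta2\|x^+-x^\star\|^2=O((\epsilon_0+\eta\rho)^2)$.

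For the last claim, $f(x_0)\le\frac\beta2\operatorname{dist}(x_0,\mathcal X^\star)^2<\alpha\zeta^2/8$. So $x_0\in W$, and (a) applies repeatedly. ∎

### D.3 Why Admissibility Cannot Be Dropped

This example is not used in the proofs. For $x=(a,b)\in\mathbb R^2$, let $f(x)=(a^2+2b^2)e^{-\|x\|^2}$. All derivatives of $f$ are bounded, and
$$\langle x,\nabla f(x)\rangle=2(1-\|x\|^2)f(x).$$
Along each ray, $f$ increases up to radius $1$ and then decreases, so $\mathcal X^\star=\{0\}$. Assumption 1 holds for every $\zeta<1$, with $\Phi\equiv0$. Indeed, on $N$ the flow moves inward to $0$, and the identity together with $f(x)\ge\|x\|^2/e$ gives $\|\nabla f\|^2\ge4(1-\zeta^2)^2f/e$.

At $q=(1,1)/\sqrt2$ the gradient is nonzero and orthogonal to $q$, so $\|q-\nabla f(q)/\beta\|>1$. By continuity, there is $r<1$ such that the plain step from $x_0=rq$ ends at a radius $R>1$. Choose $\zeta\in(r,1)$, so that $x_0\in N$, and run the algorithm of Theorem 1.

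Outside the unit disc, plain steps increase the norm. For small $\epsilon$, no perturbed step is taken at $x_0$ or on the compact annulus $R\le\|x\|\le R+1$, where the gradient does not vanish. Perturbed steps taken elsewhere have length less than $1$. Hence $\|x_t\|\ge R$ for all $t\ge1$, and no possible output is near the only minimum.
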